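# On the random coordinate projections of a heavy-tailed class of functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $F$ be a class of functions that is bounded in $L_p(\mu)$, and let $X_1,\dots,X_N$ be an iid sample. We bound the $k$-th largest of the numbers $|f(X_i)|$, with high probability and uniformly in $f$ and $k$, by two terms. One is essentially the bound for a single function. The other is the largest Rademacher average of $F$ on $k$ sample points. No convexity, linear structure or increment condition is needed.

This leads to a contraction principle for unbounded classes, and to Bai–Yin estimates. Suppose that $p>2q-2$, that the $L_p$ radius of $F$ is at most $1$, and that its normalized Rademacher averages on any $k$ sample points are at most $\sqrt{n/k}$. Then the expected uniform error of the empirical $q$-th moments is $O(\sqrt{n/N}+n^{q/2}/N)$ for $q>2$, and $O(\sqrt{n/N}+n\log(e+n)/N)$ for $q=2$. Neither the logarithm nor the condition on $p$ can be improved.

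## 1 Introduction

The extremal singular values of a matrix with iid rows $X_1,\dots,X_N$ describe the random set $\{(\langle X_i,t\rangle)_{i=1}^N:t\in S^{n-1}\}$. A few moments of the marginals are enough to give them the behaviour predicted by the Bai–Yin theorem.

**Theorem 1.1** [25] *Let $X$ be a centered isotropic vector in $\mathbb R^n$, and assume that $\sup_{t\in S^{n-1}}\|\langle X,t\rangle\|_{L_p}\le\kappa$ for some $p>4$. If $N\ge 2n$, then with probability at least $1-1/n$,*
$$\sup_{t\in S^{n-1}}\Big|\frac1N\sum_{i=1}^N\langle X_i,t\rangle^2-1\Big|\le c(p)\Big(\kappa^2\sqrt{\frac nN}+\frac{\max_{i\le N}\|X_i\|^2}{N}\Big).$$

This is Tikhomirov's extension of a theorem of Mendelson and Paouris [21]. They treated $p>8$ and $\max_i\|X_i\|\lesssim (Nn)^{1/4}$, with a failure probability of order $N^{-\beta}+e^{-cn}$. The log-concave case had been settled in [2], and a dimension-free version appears in [1].

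Mendelson and Paouris point out that their proof is tied to the Euclidean ball. The picture behind it, however, makes sense for any class of functions $F$. The large coordinates of the vectors $(f(X_i))_{i=1}^N$ should be governed by a global parameter of $F$, and the remaining coordinates by the tails of individual functions. Our aim is to prove this for every class and every measure, and to identify the global parameter.

Let $F$ be a pointwise bounded class of measurable functions on a probability space $(\Omega,\mu)$. We take $F$ to be countable, only to avoid questions of measurability. Let $X_1,\dots,X_N$ be independent with law $\mu$, and let $f_1^*\ge\dots\ge f_N^*$ be the numbers $|f(X_i)|$ in non-increasing order. With $(\varepsilon_i)$ independent random signs, put
$$\sigma_p=\sup_{f\in F}\|f\|_{L_p},\qquad \rho_k=\max_{|I|=k}\ \mathbb E_\varepsilon\sup_{f\in F}\Big|\frac1k\sum_{i\in I}\varepsilon_if(X_i)\Big|,\qquad \Lambda_s=\max_{k\le N}k^{1/s}\rho_k .$$
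Here $I$ ranges over subsets of $\{1,\dots,N\}$, so $\rho_k$ and $\Lambda_s$ are functions of the sample.

Since the signs are averaged before $I$ is chosen, these parameters are often easy to estimate. For linear functionals indexed by the Euclidean ball, $\Lambda_2=\max_i\|X_i\|$. For the dual ball of a space with type 2 constant $T$, $\Lambda_2\le T\max_i\|X_i\|$.

**Theorem 1.2** *For $0<\theta\le1$ and $\beta\ge1$ there is a constant $c=c(\theta,\beta)$ with the following property. For any $F$, $\mu$, $N$ and $u\ge1$, with probability at least $1-(uN)^{-\beta}$,*
$$f_k^*\le c\Big(\rho_k+u\,\sigma_p\Big(\frac Nk\Big)^{(1+\theta)/p}\Big)\quad\text{for all } f\in F,\ k\le N,\ p\ge1. \tag{1.1}$$

For a single function the natural bound is $\sigma_p(N/k)^{1/p}$. Uniformity over $F$ therefore costs an arbitrarily small change in the exponent, together with the term $\rho_k$, which carries no logarithmic factor. If $F$ is bounded in $L_{\psi_1}$, the choice $p=\log(eN/k)$ turns the second term into a multiple of $\log(eN/k)$.

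The next statement shows that $\rho_k$ is the right parameter for each individual class and measure.

**Corollary 1.3** *If $1<s<p$, then*
$$\max\big\{\mathbb E\Lambda_s,\ \sigma_1N^{1/s}\big\}\le \mathbb E\max_{I\ne\emptyset}\ |I|^{1/s-1}\sup_{f\in F}\sum_{i\in I}|f(X_i)|\le c(s,p)\big(\mathbb E\Lambda_s+\sigma_pN^{1/s}\big).$$

Thus, whenever $\sigma_p\lesssim\sigma_1$, the expected weak-$\ell_s$ radius of the coordinate projection is determined up to constants.

To pass from order statistics to deviations one needs a contraction principle. The classical one uses the Lipschitz constant on the whole range of the class, which is far too large for $\phi(t)=t^2$ when the tails are heavy. In the following version, large values are discounted according to how rare they are. Write $L_\phi(t)$ for the Lipschitz constant of $\phi$ on $[-t,t]$.

**Theorem 1.4** *Let $s\ge2$, $p\ge 1$, $\beta\ge1$ and $0<\gamma<p(1-1/s)$. Let $\sigma>0$ satisfy $\sigma\ge\sigma_p$, let $u\ge1$, and set $t_j=2^ju\sigma$ for $j\ge0$. With probability at least $1-(uN)^{-\beta}$, every locally Lipschitz $\phi$ with $\phi(0)=0$ satisfies*
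$$\mathbb E_\varepsilon\sup_{f\in F}\Big|\sum_{i=1}^N\varepsilon_i\phi(f(X_i))\Big|\le c\,\Lambda_sN^{1-1/s}\sum_{j\ge0}2^{-\gamma j}L_\phi(t_j)+c\,\Lambda_s^s\sum_{j:\,t_j\le2\Lambda_s}\frac{L_\phi(t_j)}{t_j^{s-1}}, \tag{1.2}$$
*where $c$ depends only on $s,p,\beta$ and $\gamma$.*

Say that $\phi$ has *degree $q$* if $\phi(0)=0$ and $L_\phi(t)\le qt^{q-1}$ for all $t>0$. Examples are $|t|^q$ and, for integer $q$, the function $t^q$. Set
$$\Psi(\phi)=\sup_{f\in F}\Big|\frac1N\sum_{i=1}^N\phi(f(X_i))-\mathbb E\phi(f)\Big|.$$

**Theorem 1.5** *Let $2\le s\le q$ and $p>s(q-1)/(s-1)$, and let $\phi$ have degree $q$. Assume that $\sigma,n>0$ satisfy $\sigma_p\le\sigma$ and $\|\Lambda_s\|_{L_q}\le\sigma n^{1/s}$. Put*
$$\Delta=\Big(\frac nN\Big)^{1/s}+\frac1N\begin{cases}n^{q/s}&\text{if }q>s,\\ n\log(e+n)&\text{if }q=s.\end{cases}$$
*The following hold, with constants that depend only on $s,q,p$, and in part 3 also on $\beta$.*

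1. $\mathbb E\Psi(\phi)\le c\,\sigma^q\Delta$.
2. $\mathbb E\sup_{f\in F}\big(\mathbb E|f|^q-N^{-1}\sum_{i=1}^N|f(X_i)|^q\big)_+\le c\,\sigma^q(n/N)^{1/s}$.
3. *If $p>2q$, $N\ge n$ and $\beta\ge1$, then $\Psi(\phi)\le c\,\sigma^q\Delta$ with probability at least $1-N^{-\beta}-e^{-n}-\Pr(\Lambda_s>\sigma n^{1/s})$.*

Take $s=q=2$ and $p>2$. Then the quadratic process has the Bai–Yin rate $\sqrt{n/N}$ in expectation once $N\ge n\log^2(e+n)$. Its lower side, which corresponds to the smallest singular value, has that rate for every $N$.

Some control of $\Lambda_2$ is necessary for any upper bound, because $\Lambda_2^2\le\sup_f\sum_if^2(X_i)$. We shall also see that the term $n\log(e+n)/N$ is attained by some classes. For the Euclidean ball that logarithm is absent from Theorem 1.1, and we do not recover this feature of the Euclidean case.

The following form is convenient in applications.

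**Corollary 1.6** *Assume that there is a measurable $H:\Omega\to[0,\infty)$ such that, for every finite sequence $(x_i)$ in $\Omega$,*
$$\mathbb E_\varepsilon\sup_{f\in F}\Big|\sum_i\varepsilon_if(x_i)\Big|\le\Big(\sum_iH^2(x_i)\Big)^{1/2}. \tag{1.3}$$
*Let $\phi$ have degree $q\ge2$, and let $2<p<\infty$ and $2<r\le\infty$ satisfy $(q-1)/p+1/r<1/2$. Then*
$$\mathbb E\Psi(\phi)\le c(p,q,r)\Big(\frac{\sigma_p^{q-1}\|H\|_{L_r}}{\sqrt N}+\ell\,\frac{\mathbb E\max_{i\le N}H^q(X_i)}N\Big), \tag{1.4}$$
*where $\ell=1$ if $q>2$ and $\ell=\log(eN)$ if $q=2$.*

*Moreover, let $F$ be the dual ball of a separable Banach space $E$, and let $\phi(t)=|t|^q$. Then (1.4) holds for all $\mu$ and $N$, with $H$ a fixed multiple of the norm, if and only if $E$ has type 2.*

In the last statement one may replace the dual ball by a countable weak$^*$ dense subset. Condition (1.3) also holds for many nonlinear classes, such as VC-subgraph classes and ReLU networks whose layers have bounded Frobenius norms [13].

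Earlier estimates that go beyond the Euclidean ball are of three kinds.

- The chaining bounds of [17, 18, 19] use metric complexities built on high moments of the increments $f-g$. These may be infinite under an $L_p$ assumption alone. The main heavy-tailed theorem of [20] concerns unconditional measures.
- Guédon and Rudelson [14] treat uniformly convex bodies. They need no $L_p$ assumption, but their leading term contains a power of $\log N$.
- Srebro, Sridharan and Tewari [23] treat arbitrary bounded classes through worst-case Rademacher averages. This is the closest predecessor of Theorem 1.5. It needs no $L_p$ assumption either, and it loses $\log^{3/2}N$ in the leading term and $\log^3N$ in the second.

For $q>2$ and the Euclidean ball, Vershynin [27] reached the sample size $n^{q/2}$ under $4q$ moments. The rate $\sqrt{n/N}+n^{q/2}/N$ was obtained for subgaussian vectors in [3], and is sharp for gaussian ones.

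Constants are denoted by $c,c_1,\dots$ and need not be the same at each occurrence. Inside a proof, $A\lesssim B$ means that $A\le cB$ with the dependence allowed in the statement being proved. We write $[m]=\{1,\dots,m\}$, and $\pi_\tau$ for the nearest point map from $\mathbb R$ onto $[-\tau,\tau]$.

## 2 The Proof

For a bounded set $V\subset\mathbb R^m$ and $I\subset[m]$, let
$$R_V(I)=\mathbb E_\varepsilon\sup_{v\in V}\Big|\sum_{i\in I}\varepsilon_iv_i\Big|.$$
By Jensen's inequality, $R_V(I)$ increases with $I$. Besides symmetrization, we use three standard facts.

- *Contraction* [16, Theorem 4.12]. If $\psi$ is 1-Lipschitz and $\psi(0)=0$, then $R_{\psi(V)}(I)\le2R_V(I)$, where $\psi$ acts coordinatewise.
- *The Sauer–Shelah lemma* [22]. A family of subsets of $[m]$ that shatters no set of size $d+1$ has at most $\sum_{i\le d}\binom mi$ members.
- *Talagrand's inequality* (see [9]). Let $Z=\sup_h|N^{-1}\sum_ih(X_i)-\mathbb Eh|$, where $h$ ranges over a countable class with $|h|\le b$ and $\mathbb Eh^2\le v$. Then for $x>0$, with probability at least $1-e^{-x}$, $Z\le2\mathbb EZ+c(\sqrt{vx/N}+bx/N)$.

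Let $a<b$. A set $T\subset[m]$ is *$(a,b)$-shattered* by $V$ if for every $T'\subset T$ there is $v\in V$ with $v_i>b$ on $T'$ and $v_i\le a$ on $T\setminus T'$. For a class $F$ and points $x_1,\dots,x_m$, the term refers to $V=\{(f(x_i))_{i\le m}:f\in F\}$. Whether $T$ is shattered then depends only on $(x_i)_{i\in T}$.

Suppose that $T$ is $(a,b)$-shattered by $|V|=\{(|v_i|)_{i\le m}:v\in V\}$. For each choice of signs, some $v\in V$ satisfies
$$\sum_{i\in T}\varepsilon_i\Big(|v_i|-\frac{a+b}2\Big)\ge\frac{b-a}2|T|.$$
Averaging over the signs and applying contraction, we obtain
$$R_V(T)\ge\frac{b-a}4\,|T|. \tag{2.1}$$

If one function exceeds $b$ with probability at most $\delta$, then it exceeds $b$ at $k$ independent points with probability at most $\delta^k$. The key to the paper is that nearly the same holds for a whole class, unless many of those very points are shattered. Nothing is assumed about the size of the class.

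**Lemma 2.1** *Let $a<b$ and $0<\delta\le1$, and assume that $\mu(f>a)\le\delta$ for every $f\in F$. For integers $0\le d<k$, let $G$ be the set of $x\in\Omega^k$ for which*

1. *some $f\in F$ satisfies $f(x_i)>b$ for all $i\le k$, and*
2. *no subset of $[k]$ of size $d+1$ is $(a,b)$-shattered.*

*Then $\mu^k(G)\le(8e)^k\delta^{k-d}$.*

**Proof.** We may assume that $\delta\le1/2$. Note that $G$ is invariant under permutations of the coordinates. Put $W=\lfloor1/\delta\rfloor$ and $M=kW$, and let $Z_1,\dots,Z_M$ be independent with law $\mu$.

Let $\mathcal S$ be the random family of the sets $S\subset[M]$ of size $k$ with two properties: $(Z_i)_{i\in S}\in G$, and some $f\in F$ satisfies
$$f(Z_i)>b\ \text{ for } i\in S,\qquad f(Z_i)\le a\ \text{ for } i\notin S.$$
We estimate the size of $\mathcal S$ from both sides.

Fix $S$, condition on $(Z_i)_{i\in S}\in G$, and select $f$ as in condition 1. The remaining points are independent of this choice. They all lie in $\{f\le a\}$ with probability at least $(1-\delta)^M\ge4^{-k}$. Since $\binom Mk\ge W^k$,
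$$\mathbb E|\mathcal S|\ge W^k4^{-k}\mu^k(G).$$

Now suppose that the set system $\mathcal S$ shatters a set $T$. The functions attached to the members of $\mathcal S$ show that $T$ is $(a,b)$-shattered. In addition, $T$ is contained in some $S\in\mathcal S$, and $(Z_i)_{i\in S}\in G$. Condition 2 forces $|T|\le d$. By the Sauer–Shelah lemma, for every realization,
$$|\mathcal S|\le\sum_{i\le d}\frac{(kW)^i}{i!}\le e^kW^d.$$
Hence $\mu^k(G)\le(4e)^kW^{d-k}$, and the claim follows because $W\ge1/(2\delta)$. ∎

**Proof of Theorem 1.2.** We may assume that $0<\sigma_1<\infty$. For each $k$, fix $p=p(k)\ge1$ that minimizes $\sigma_p(N/k)^{(1+\theta)/p}$ up to a factor of 2. It suffices to prove (1.1) for this $p$.

Set $B=32e^2$, and for $j\ge0$ let
$$a_{k,j}=2^ju\,\sigma_p\Big(\frac{BN}k\Big)^{(1+\theta)/p},\qquad \delta_{k,j}=\frac1{2^ju}\Big(\frac k{BN}\Big)^{1+\theta}.$$
By Markov's inequality, $\mu(|f|>a_{k,j})\le\delta_{k,j}$ for every $f\in F$. Apply Lemma 2.1 to $\{|f|:f\in F\}$, with $(a,b)=(a_{k,j},2a_{k,j})$ and $d=\lfloor\theta k/4\rfloor$. Call the resulting set $G_{k,j}$.

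Observe that $(1+\theta)(1-\theta/4)\ge1+\theta/2$. The probability that $(X_i)_{i\in I}\in G_{k,j}$ for some $I$ of size $k$ is therefore at most
$$\Big(\frac{eN}k\Big)^k(8e)^k\,\delta_{k,j}^{(1-\theta/4)k}\le4^{-k}\Big(\frac kN\Big)^{\theta k/2}(2^ju)^{-k/2}.$$
When $k\ge2\beta/\theta$, this is at most $4^{-k}k^\beta2^{-j}(uN)^{-\beta}$. Choose $k_1\ge2\beta/\theta$ so that $2\sum_{k\ge k_1}4^{-k}k^\beta\le1$. With probability at least $1-(uN)^{-\beta}$, no subsample belongs to any $G_{k,j}$ with $k\ge k_1$ and $j\ge0$. Fix such a sample, and let $f\in F$.

If $k<k_1$, the monotonicity of $R_V$ gives $f_k^*\le\rho_1\le k\rho_k\le k_1\rho_k$.

If $k\ge k_1$ and $f_k^*\le2a_{k,0}$, then (1.1) holds because $B^{(1+\theta)/p}\le B^2$.

Otherwise, there is $j\ge0$ with $2a_{k,j}<f_k^*\le4a_{k,j}$. The $k$ sample points at which $|f|$ is largest satisfy the first condition in the definition of $G_{k,j}$, so they violate the second. They thus contain an $(a_{k,j},2a_{k,j})$-shattered set of size greater than $\theta k/4$. By (2.1) and monotonicity,
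$$k\rho_k\ge\frac{\theta k\,a_{k,j}}{16}\ge\frac{\theta k\,f_k^*}{64}.$$
This proves (1.1). ∎

Let $U$ be the least $u\ge1$ for which (1.1) holds. Then $\Pr(U>u)\le u^{-\beta}$ for $u\ge1$, and so
$$\mathbb EU^{\beta/2}\le2. \tag{2.2}$$

It will be useful to read (1.1) as a bound on level sets. Let $\sigma\ge\sigma_p$ and $\bar p=p/(1+\theta)$. If $k$ of the numbers $|f(X_i)|$ exceed $t>0$, then
$$t<c\big(\Lambda_sk^{-1/s}+u\sigma(N/k)^{1/\bar p}\big).$$
Consequently, whenever (1.1) holds,
$$\sup_{f\in F}\big|\{i:|f(X_i)|>t\}\big|\le c_1\max\Big\{\Big(\frac{\Lambda_s}t\Big)^s,\ N\Big(\frac{u\sigma}t\Big)^{\bar p}\Big\}, \tag{2.3}$$
with $c_1=c_1(s,p,\theta,\beta)$. The left side is zero for $t\ge\Lambda_s$, since $|f(X_i)|\le\rho_1\le\Lambda_s$.

**Proof of Corollary 1.3.** The maximum over $I$ dominates $\Lambda_s$ pointwise. The choice $I=[N]$ shows that its mean is at least $\sigma_1N^{1/s}$.

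For the upper bound, take $\beta=2$ and $\theta$ with $\bar p\ge s$. Then $f_k^*\lesssim(\Lambda_s+U\sigma_pN^{1/s})k^{-1/s}$. Sum over $k\le|I|$ and use (2.2). ∎

The proof of Theorem 1.4 is deterministic once (2.3) is known. The difficulty is that the set of large coordinates, although small, depends on $f$. A union bound over all sets of that size is too expensive. The next lemma approximates these sets by members of a much smaller family.

**Lemma 2.2** *Let $V\subset\mathbb R^N$, $a<b$, $h=(a+b)/2$, $d>0$ and $0<\eta\le1$. Assume that every set that is $(a,h)$-shattered or $(h,b)$-shattered by $V$ has at most $d$ elements. Then there is a family $\mathcal A$ of subsets of $[N]$, with $\log|\mathcal A|\le c\,d\log^2(e/\eta)$, such that for every $v\in V$ some $A\in\mathcal A$ satisfies*
$$\big|\{i:v_i>b\}\setminus A\big|\le\eta N,\qquad\big|A\setminus\{i:v_i>a\}\big|\le\eta N.$$
*The constant $c$ is absolute.*

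**Proof.** Each of the two gaps $(a,h)$ and $(h,b)$ assigns a partial pattern to $v$. Its $i$-th entry is $1$ if $v_i$ exceeds the upper end of the gap, is $0$ if $v_i$ is at most the lower end, and is undefined otherwise. Two vectors *conflict* at $i$ if, for one of the gaps, both patterns are defined at $i$ and differ there.

Let $P\subset V$ be a maximal set in which any two members conflict at more than $\eta N$ coordinates. It is finite, since there are finitely many patterns. Let $\mathcal A$ consist of the sets $\{i:w_i>h\}$ with $w\in P$.

Every $v\in V$ has at most $\eta N$ conflicts with some $w\in P$. For the corresponding $A$, both set differences in the statement consist of conflicts. It remains to bound $z=d^{-1}\log|P|$, and we may assume that $z\ge1$.

Draw $m=\lceil2\eta^{-1}\log|P|\rceil$ coordinates independently and uniformly. Note that $d\le m\le4dz/\eta$. A given pair in $P$ has no conflict among these coordinates with probability at most $|P|^{-2}$. Hence there is a set $I$, with $|I|\le m$, on which every pair in $P$ conflicts.

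Fix one of the gaps. We claim that its partial patterns on $I$ can be completed to total patterns using at most $(em/d)^{d'}$ different completions, where $d'=d\log_2(em/d)$.

For a family $\mathcal H$ of partial patterns on $I$, let $\operatorname{sh}(\mathcal H)$ be the number of subsets of $I$ that it shatters. Let $\mathcal H_{i,y}$ consist of the members whose $i$-th entry is $y\in\{0,1\}$. A set shattered by $\mathcal H_{i,y}$ does not contain $i$. If $T$ is shattered by both $\mathcal H_{i,0}$ and $\mathcal H_{i,1}$, then $T\cup\{i\}$ is shattered by $\mathcal H$. Therefore
$$\operatorname{sh}(\mathcal H)\ge\operatorname{sh}(\mathcal H_{i,0})+\operatorname{sh}(\mathcal H_{i,1}).$$

To complete a given pattern, start with the family $\mathcal H$ of all patterns of members of $V$, and scan $I$ in order. At coordinate $i$, let $y$ maximize $\operatorname{sh}(\mathcal H_{i,y})$, with ties broken by a fixed rule.

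- If the given pattern equals $1-y$ at $i$, output $1-y$ and replace $\mathcal H$ by $\mathcal H_{i,1-y}$.
- Otherwise, output $y$ and leave $\mathcal H$ unchanged.

The given pattern always remains in $\mathcal H$, so $\operatorname{sh}(\mathcal H)\ge1$. Each replacement at least halves $\operatorname{sh}(\mathcal H)$, whose initial value is at most $(em/d)^d$. Thus there are at most $d'$ replacements. Their positions determine the output, and
$$\sum_{i\le d'}\binom mi\le\Big(\frac md\Big)^{d'}\Big(1+\frac dm\Big)^m\le\Big(\frac{em}d\Big)^{d'}.$$
This proves the claim.

Distinct members of $P$ conflict on $I$, so they receive distinct pairs of completions. It follows that $z\le3\log^2(4ez/\eta)$, and hence $z\le c\log^2(e/\eta)$. ∎

With this lemma, a Rademacher average over a varying set of $K$ coordinates costs little more than an average over a fixed set.

**Lemma 2.3** *Let $s\ge2$, $t>0$ and $0<K\le N$. Let $V\subset\mathbb R^N$ satisfy $R_V(I)\le\lambda|I|^{1-1/s}$ for all $I$, and assume that $|\{i:|v_i|>t/2\}|\le K$ for all $v\in V$. If $\psi$ is 1-Lipschitz, vanishes on $[-t,t]$ and satisfies $|\psi|\le t$, then*
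$$R_{\psi(V)}([N])\le c(s)\,\lambda K^{1-1/s}\log(eN/K).$$

**Proof.** By scaling, let $t=1$. The left side is at most $K$, which suffices when $K\le\lambda^s$. Assume from now on that $K>\lambda^s>0$.

For $l\ge0$, set $a_l=1-\frac1{2(l+1)}$ and $D_l(v)=\{i:|v_i|>a_l\}$. By (2.1), a set shattered by $|V|$ across a gap of length $g$ has at most $(4\lambda/g)^s$ elements.

Apply Lemma 2.2 to $|V|$, with $(a,b)=(a_l,a_{l+1})$ and $\eta=2^{-l}K/N$. This gives families $\mathcal A_l$ with
$$\log|\mathcal A_l|\lesssim\lambda^s(l+1)^{2s+2}\log^2(eN/K),$$
and sets $A_l(v)\in\mathcal A_l$ for which
$$|D_{l+1}(v)\setminus A_l(v)|\le2^{-l}K,\qquad|A_l(v)\setminus D_l(v)|\le2^{-l}K.$$

Let $B_l(v)=A_l(v)\setminus\bigcup_{m<l}A_m(v)$. Since $|D_0(v)|\le K$, we have $|B_0(v)|\le2K$. For $l\ge1$,
$$|B_l(v)|\le|A_l(v)\setminus D_l(v)|+|D_l(v)\setminus A_{l-1}(v)|\le3\cdot2^{-l}K.$$
As soon as $2^{-l}K<1$, the set $A_l(v)$ contains $\{i:|v_i|>1\}$. The disjoint sets $B_l(v)$ therefore cover the support of $\psi(v)$.

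Put $\mathcal B_l=\{B_l(v):v\in V\}$ and $Z_B=\sup_{v\in V}|\sum_{i\in B}\varepsilon_i\psi(v_i)|$. Then
$$R_{\psi(V)}([N])\le\sum_{l\ge0}\mathbb E\max_{B\in\mathcal B_l}Z_B,$$
and
$$\log|\mathcal B_l|\le\sum_{m\le l}\log|\mathcal A_m|\lesssim\lambda^s(l+1)^{2s+3}\log^2(eN/K).$$

By contraction, $\mathbb EZ_B\le2\lambda|B|^{1-1/s}$. Changing one sign changes $Z_B$ by at most 2, so the bounded differences inequality gives $\mathbb Ee^{y(Z_B-\mathbb EZ_B)}\le e^{y^2|B|/2}$ for all $y$. The usual bound for a maximum of subgaussian variables now yields
$$\mathbb E\max_{B\in\mathcal B_l}Z_B\lesssim\lambda(2^{-l}K)^{1-1/s}+2^{-l/2}(l+1)^{s+3/2}\sqrt{K\lambda^s}\,\log(eN/K).$$
Finally, $\sqrt{K\lambda^s}\le\lambda K^{1-1/s}$, because $K>\lambda^s$ and $s\ge2$. Summing over $l$ completes the proof. ∎

**Proof of Theorem 1.4.** Choose $\theta$ so that $\bar p(1-1/s)>\gamma$. We show that (1.1) implies (1.2) for the same sample and the same $u$.

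Let $V=\{(f(X_i))_{i\le N}:f\in F\}$, and decompose
$$\phi=\phi\circ\pi_{t_0}+\sum_{j\ge1}\phi_j,\qquad\phi_j=\phi\circ\pi_{t_j}-\phi\circ\pi_{t_{j-1}}.$$
By contraction, the first term contributes at most $2L_\phi(t_0)\Lambda_sN^{1-1/s}$.

The function $\phi_j$ is $L_\phi(t_j)$-Lipschitz, vanishes on $[-t_{j-1},t_{j-1}]$, and is bounded by $t_{j-1}L_\phi(t_j)$. It vanishes on $V$ unless $t_j\le2\Lambda_s$. By (2.3), each $v\in V$ has at most
$$c_2\max\big\{(\Lambda_s/t_j)^s,\ N2^{-j\bar p}\big\}$$
coordinates with $|v_i|>t_{j-1}/2$, where we may take $c_2\ge1$.

If the first entry of the maximum is the larger one, we ignore the signs and obtain
$$R_{\phi_j(V)}([N])\le c_2\Lambda_s^s\,t_j^{1-s}L_\phi(t_j).$$
If the second is larger, we apply Lemma 2.3 with $t=t_{j-1}$ and $K=\min\{N,c_2N2^{-j\bar p}\}$. This gives
$$R_{\phi_j(V)}([N])\lesssim L_\phi(t_j)\,\Lambda_sN^{1-1/s}\,(j+1)\,2^{-j\bar p(1-1/s)}\lesssim2^{-\gamma j}L_\phi(t_j)\,\Lambda_sN^{1-1/s}.$$
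Summing over $j$ proves (1.2). ∎

To discard the very largest values we use a familiar observation. Let $Y_1,\dots,Y_N$ be iid and nonnegative, let $q\ge1$, and suppose that $\mathbb E\max_iY_i^q\le R^q$. Then
$$N\,\mathbb EY_1^q\mathbf 1_{\{Y_1>2R\}}\le2R^q. \tag{2.4}$$
Indeed, the events $\{Y_i>2R\ge\max_{j\ne i}Y_j\}$ are disjoint. For each $i$, the condition on the other variables is independent of $Y_i$ and has probability at least $1/2$.

**Proof of Theorem 1.5.** By scaling, assume that $\sigma=1$. For $\tau>0$, let $w(\tau)=\tau^{q-s}$ if $q>s$, and $w(\tau)=\log(e+\tau)$ if $q=s$. We first show that
$$\mathbb E\Psi(\phi\circ\pi_\tau)\lesssim\Big(\frac nN\Big)^{1/s}+\frac nN\,w(\tau). \tag{2.5}$$

Choose $\gamma$ with $q-1<\gamma<p(1-1/s)$, and take $\beta=2q$. Since (1.2) is a deterministic consequence of (1.1), it may be applied with $u=U$. The Lipschitz constant of $\phi\circ\pi_\tau$ on $[-t,t]$ is at most $q\min\{t,\tau\}^{q-1}$.

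The first sum in (1.2) is therefore $\lesssim U^{q-1}$. The second is $\lesssim w(\tau)$, as one sees by splitting it at $t_j=\tau$ and recalling that $t_0\ge1$. By symmetrization,
$$N\,\mathbb E\Psi(\phi\circ\pi_\tau)\lesssim N^{1-1/s}\,\mathbb E(\Lambda_sU^{q-1})+w(\tau)\,\mathbb E\Lambda_s^s.$$
Hölder's inequality and (2.2) give (2.5).

The three assertions follow from three choices of $\tau$, together with the bound
$$|\phi(t)-\phi(\pi_\tau t)|\le q|t|^q\mathbf 1_{\{|t|>\tau\}}. \tag{2.6}$$

*Part 1.* Take $\tau=2n^{1/s}$, so that the right side of (2.5) is $\lesssim\Delta$. The variables $Y_i=\sup_f|f(X_i)|$ satisfy $\max_iY_i\le\Lambda_s$. By (2.4) and (2.6), the remainder $\phi-\phi\circ\pi_\tau$ contributes at most $4q\,n^{q/s}/N$.

*Part 2.* Note that $p>q$. If $N\le n$ there is nothing to prove, since $\mathbb E|f|^q\le1$. Otherwise, take $\phi(t)=|t|^q$ and define $\tau$ by $\tau^{p-q}=(N/n)^{1/s}$.

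Truncation at $\tau$ can only decrease the empirical mean. It decreases the true mean by at most $\tau^{q-p}=(n/N)^{1/s}$. The assumption on $p$ is equivalent to $q-s<(s-1)(p-q)$, so $w(\tau)\lesssim(N/n)^{1-1/s}$. The claim follows from (2.5).

*Part 3.* Take $\tau=(N/n)^{1/(2q)}\ge1$. Then $w(\tau)\lesssim\tau^q=\sqrt{N/n}$. The functions $\phi(\pi_\tau f)$ are bounded by $q\tau^q$, and their second moments are at most $q^2$. By (2.5) and Talagrand's inequality with $x=n$,
$$\Psi(\phi\circ\pi_\tau)\lesssim(n/N)^{1/s}$$
with probability at least $1-e^{-n}$.

For the remainder, apply Theorem 1.2 with the given $\beta$, with $u=1$, and with $\theta$ such that $\bar p\ge2q$. Suppose that its event occurs and that $\Lambda_s\le n^{1/s}$. By (2.3), for every $f\in F$,
$$\sum_{i=1}^N|f(X_i)|^q\mathbf 1_{\{|f(X_i)|>\tau\}}\lesssim\sum_{j\ge0:\ 2^j\tau<n^{1/s}}\Big(n(2^j\tau)^{q-s}+N(2^j\tau)^{-q}\Big)\lesssim N\Delta.$$
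Also, $\mathbb E|f|^q\mathbf 1_{\{|f|>\tau\}}\le\tau^{-q}\le\Delta$. In view of (2.6), the proof is complete. ∎

**Proof of Corollary 1.6.** Put $h=\|H\|_{L_r}$ and $R^q=\mathbb E\max_iH^q(X_i)$. We may assume that both are positive and finite. Condition (1.3) implies that $|f|\le H$. By (2.4), the set $\{H>2R\}$ therefore contributes at most $4qR^q/N$.

Let $R_m=\min\{2^mh,2R\}$, and divide the rest of $\Omega$ into
$$\Omega_0=\{H\le R_0\},\qquad\Omega_m=\{2^{m-1}h<H\le R_m\},$$
where $m\ge1$ and $2^{m-1}h<2R$. If $r=\infty$, only $\Omega_0$ is needed. In all cases $\sum_mR_m^q\lesssim R^q$.

Choose $p_0\in(2q-2,p)$ with $(q-1)(1/p_0-1/p)>1/r$. The class $F\mathbf 1_{\Omega_m}$ has $\Lambda_2\le R_m$. Its $L_{p_0}$ radius is at most $b_m$, where $b_0=\sigma_p$ and, by the inequalities of Hölder and Markov,
$$b_m=\sigma_p\,2^{-(m-1)r(1/p_0-1/p)}\qquad(m\ge1).$$
Apply part 1 of Theorem 1.5 to this class, with $s=2$ and exponent $p_0$. Use $\sigma=b_m$ if $q>2$, and $\sigma=\max\{b_m,R_m/\sqrt N\}$ if $q=2$. The contribution of $\Omega_m$ is then
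$$\lesssim b_m^{q-1}R_m/\sqrt N+\ell R_m^q/N.$$
By the choice of $p_0$, $\sum_mb_m^{q-1}R_m\lesssim\sigma_p^{q-1}h$. This proves (1.4), and in particular covers spaces of type 2.

Conversely, assume that (1.4) holds in $E$. Fix $x_0\in E$ and $f_0\in E^*$ of norm one with $f_0(x_0)=1$, and let $E_0=\ker f_0$. Let $Y$ be finitely supported in the unit ball of $E_0$, and put $X=x_0+Y$. By (1.4) and the reverse symmetrization inequality [16, Lemma 6.3],
$$\mathbb E\sup_{\|f\|\le1}\Big|\sum_{i=1}^N\varepsilon_i|f(X_i)|^q\Big|\lesssim\sqrt N,$$
with a constant independent of $Y$ and $N$.

Extend each $g$ in the unit ball of $E_0^*$ by setting $g(x_0)=0$. The extension has norm at most 2. Hence $f=f_0/2+g/4$ has norm at most one, and
$$f(X)=\tfrac12+\tfrac14g(Y)\in\big[\tfrac14,\tfrac34\big].$$
Thus $g(Y)$ is a fixed Lipschitz function of $|f(X)|^q$, and contraction gives $\mathbb E\|\sum_i\varepsilon_iY_i\|\lesssim\sqrt N$.

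Given nonzero $y_1,\dots,y_m\in E_0$, let $Y=y_j/\|y_j\|$ with probability proportional to $\|y_j\|^2$. Letting $N\to\infty$, the central limit theorem yields
$$\mathbb E\Big\|\sum_j\xi_jy_j\Big\|\lesssim\Big(\sum_j\|y_j\|^2\Big)^{1/2}$$
for independent standard gaussians $\xi_j$. So $E_0$ has type 2, and therefore so does $E$. ∎

We end the section with examples showing that the estimates are optimal. In the last two, $s=2$.

*The exponent in Lemma 2.1.* Split $\Omega$ into cells of equal measure $\delta/d$. Let $F$ consist of the indicators of unions of $d$ cells, and take $(a,b)=(0,1/2)$. No set of size $d+1$ is shattered. The first $d$ points lie in some such union, and the other $k-d$ fall into it with probability $\delta^{k-d}$. Hence $\mu^k(G)\ge\delta^{k-d}$.

*The condition $p>2q-2$.* Let $n=m^{1/(q-1)}$, let $X$ be uniform on $\{\sqrt n\,e_1,\dots,\sqrt n\,e_m\}$, and let $F$ consist of the coordinate functionals. Then $\sigma_{2q-2}=1$ and $\Lambda_2\le\sqrt n$. For $\phi(t)=|t|^q$, the central limit theorem for multinomial counts gives
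$$\liminf_{N\to\infty}\sqrt N\,\mathbb E\Psi(\phi)\gtrsim n^{q/2}m^{-1/2}\sqrt{\log m}=\sqrt{n\log m}.$$
Thus part 1 of Theorem 1.5 fails at $p=2q-2$.

*The two terms when $q=2$.* Fix integers $2\le n\le N$, and let $\phi(t)=t^2$. If $X$ is uniform on $\{-1,1\}^n$ and $F$ is indexed by the Euclidean ball, then $\sigma_p\le c(p)$ and $\Lambda_2=\sqrt n$. The first column of the sample covariance matrix shows that $\mathbb E\Psi(\phi)\gtrsim\sqrt{n/N}$.

For the second term, let $\mu$ be uniform on $[M]$. Let $F$ consist of the constant function $1$ and all rearrangements of
$$\sqrt n\,\big(1,2^{-1/2},\dots,n^{-1/2},0,\dots,0\big).$$
We always have $\Lambda_2\le\sqrt{nN}$. When the sample points are distinct, $\Lambda_2\le3\sqrt n$, and some nonconstant $f\in F$ has $\sum_if^2(X_i)\ge n\log n$.

As $M\to\infty$, the points are distinct with probability tending to one, and the $L_p$ norms of the nonconstant functions tend to zero. For large $M$ we therefore have $\sigma_p=1$ and $\|\Lambda_2\|_{L_2}\le4\sqrt n$, while $\mathbb E\Psi(\phi)\ge n\log n/(2N)$.

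### 2.1 Final Remarks

The study of uniform bounds on rearrangements began with Bourgain's work on random points in convex bodies [8], and was carried over to general classes in [17, 18, 20]. The starting point of [21] is the inequality $\Pr(f_k^*>t)\le\binom Nk\mu(|f|>t)^k$ for one function. It is made uniform there by nets and by a decoupling argument that uses the inner product. Lemma 2.1 makes it uniform directly, at the price of replacing the exponent $k$ by $k-d$.

Several ingredients of our proof have a history. The auxiliary sample in Lemma 2.1 comes from Vapnik and Chervonenkis [26]. A much larger auxiliary sample was used in [15], and counting the configurations that survive a random sample is in the spirit of Clarkson and Shor [10]. What we add is the observation that a set shattered by $\mathcal S$ lies inside a member of $\mathcal S$. For this reason the complexity of $F$ on the auxiliary sample never enters, and Corollary 1.3 is two-sided.

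In Lemma 2.2, the random selection of coordinates is Dudley's [11], and the halving procedure is due to Alon, Hanneke, Holzman and Moran [5]. Entropy bounds of this form go back to [4]. Chaining at scales that stay away from zero, a feature of Lemma 2.3, also appears in the recent study of uniform convergence in [6].

Lemma 2.1 has a geometric meaning when $F$ is the dual ball of a normed space. If $T$ is $(a,b)$-shattered, subtracting the functionals for two opposite patterns shows that
$$\Big\|\sum_{i\in T}c_iX_i\Big\|\ge\frac{b-a}2\sum_{i\in T}|c_i|$$
for all scalars $c_i$. So, with high probability, one functional that is atypically large on $k$ sample points forces a lower $\ell_1$ estimate on a proportion of them. For deterministic vectors, Elton's theorem [12] reaches such a conclusion from a large average over all signs. For random vectors, one choice of signs is enough.

As a last illustration, let $x_1,\dots,x_M$ lie in the unit ball of a space with type 2 constant $T$. Assume that $\sum_j|f(x_j)|^p\le\|f\|^p$ for some $p>2$ and every functional $f$. Choose $N\le M^{2/p}$ of these vectors independently and uniformly. Then $\sigma_p\le N^{-1/2}$ and $\rho_k\le T/\sqrt k$. By Theorem 1.2, with probability at least $1-N^{-\beta}$,
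$$\Big\|\sum_{i\in I}\pm X_i\Big\|\le c(p,\beta)\,T\sqrt{|I|}$$
for all $I\subset[N]$ and all signs.

For uniformly bounded orthonormal systems in $L_p$, this is the case of coefficients in $\{0,\pm1\}$ of Bourgain's $\Lambda(p)$ theorem [7]. Talagrand's extension of that theorem [24] allows arbitrary coefficients and assumes a 2-smooth norm. For coefficients in $\{0,\pm1\}$, type 2 suffices.
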